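# A Short Proof of Asymptotic Normality for Direct and Spillover Effect Estimators in Two-Stage Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization-based inference for two-stage experiments rests on the joint asymptotic normality of the estimated average potential outcomes. Jiang, Imai, and Malani prove this result by combining a finite-population central limit theorem with a martingale central limit theorem. We give a short proof that uses neither. Adapting a coupling of Hájek and Chauvet to several assignment mechanisms, we approximate the estimator by a sum of independent vectors. A single fourth-moment bound both controls the approximation error and verifies Lyapunov's condition. The proof needs no formula for the covariance matrix and uses only part of the original regularity conditions. The same representation gives the properties of the conservative variance estimator and the Wald test, together with a corrected sample size formula.

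**Keywords:** central limit theorem, coupling, partial interference, randomization-based inference, split-plot design

## 1 Introduction

In a two-stage randomized experiment, clusters are randomized to treatment assignment mechanisms, and each mechanism then governs the randomization of the units in its clusters. The design separates the direct effect of a treatment from its spillover effect (Hudgens and Halloran, 2008; Liu and Hudgens, 2014). Jiang, Imai, and Malani (2023), hereafter JIM, develop tests and sample size formulas for any number of mechanisms. These all depend on their Theorem 4, which states that the estimated average potential outcomes are jointly asymptotically normal. We take this as their main theorem.

The difficulty is that the number of clusters under each mechanism is fixed, so the clusters are dependent. Following Zhao and Ding (2022), JIM split the estimator into one component for each stage. The first requires the central limit theorem of Li and Ding (2017), which in turn rests on a limit theorem for permutation statistics (Fraser, 1956). The martingale theorem of Ohlsson (1989) handles the second component and joins the two. To apply it, JIM compute the covariance of each component and show that a random conditional variance concentrates.

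Recent work on related designs uses comparable tools. Liu, Shaikh, and Zhong (2026) combine finite-population and conditional central limit theorems. Fu, Samii, and Wang (2026) follow a coupling step with Ohlsson's theorem. He and Tchetgen Tchetgen (2026) develop a version of Stein's method for a much more general interference structure. One could also appeal to combinatorial central limit theorems for random arrays (Ho and Chen, 1978; Chen and Fang, 2015), but their proofs contain the difficulty at issue.

We make three contributions. First, we prove JIM's Theorem 4 from Lyapunov's theorem for independent summands and the expansion of one square. The two stages are treated together, and no covariance formula, conditional variance, martingale, or permutation limit theorem appears. Second, we show that several of JIM's regularity conditions are unnecessary. Third, we derive their variance and testing results from the same representation. We also show that their general sample size formula can fall short of the nominal power, and we give a valid replacement.

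The closest earlier work is Chauvet (2015, Section 3.2), who extends the coupling of simple random and Bernoulli sampling in Hájek (1960) to multistage surveys. The strategy of repairing an independent sample, reusing the second-stage draws, and bounding the difference in mean square is theirs. See also Hájek (1961) for permutation statistics and Lu, Yang, and Wang (2023) for two-arm experiments. Chauvet treats a single sample under bounded moments of order $2+\delta$. JIM's theorem concerns the joint law of several disjoint samples, and its conditions do not imply that moment bound. Our part is to repair all the samples at once and to bound the resulting error by Lyapunov's sum itself.

Section 2 describes the design, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix, where the proof of the main theorem is complete at the end of Section S1.1.

## 2 Experimental Design and Causal Quantities

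### 2.1 Assumptions

There are $J$ clusters, of sizes $n_1,\ldots,n_J$, and a fixed number $m$ of mechanisms. Mechanism $a$ is given to $J_a\ge 2$ clusters, where $\sum_a J_a=J$, and we write $q_a=J_a/J$. Under mechanism $a$, cluster $j$ has $n_{j1}(a)$ treated units, where $0<n_{j1}(a)<n_j$. Let $A_j$ be the mechanism that cluster $j$ receives.

**Assumption 1 (Two-Stage Randomization).** *The vector $\mathbf A=(A_1,\ldots,A_J)$ is uniform over the vectors in which each $a$ occurs $J_a$ times. Given $\mathbf A$, the treated units of cluster $j$ form a simple random sample of size $n_{j1}(A_j)$, independently across clusters.*

**Assumption 2 (Partial and Stratified Interference).** *Each unit's outcome is a nonrandom function of its own treatment and the number of treated units in its cluster.*

This is the setting of JIM's Assumptions 1–3. It allows us to write $Y_{ij}(z,a)$ for the potential outcome of unit $i$ in cluster $j$ under treatment $z\in\{0,1\}$ and mechanism $a$.

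### 2.2 Direct and spillover effects

Define the cluster and population averages

$$
\overline Y_j(z,a)=\frac1{n_j}\sum_{i=1}^{n_j}Y_{ij}(z,a),\qquad 
\overline Y(z,a)=\frac1J\sum_{j=1}^J\overline Y_j(z,a).
$$

Omitting $z$ denotes the pair of treated and control values, as in $\overline Y(a)=(\overline Y(1,a),\overline Y(0,a))^\top$. Stacking the $m$ pairs gives $\overline Y\in\mathbb R^{2m}$.

The direct effects are $\overline Y(1,a)-\overline Y(0,a)$, and the marginal direct effect is their average with weights $q_a$. The spillover effects are $\overline Y(z,a)-\overline Y(z,a')$. All are linear functions of $\overline Y$.

## 3 Inference for Two-Stage Randomized Experiments

### 3.1 Asymptotic normality

Let $\widehat Y_j\in\mathbb R^2$ contain the mean observed outcomes of the treated and control units in cluster $j$. The estimator $\widehat Y\in\mathbb R^{2m}$ stacks the pairs

$$
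\widehat Y(a)=\frac1{J_a}\sum_{j=1}^J\mathbf 1(A_j=a)\,\widehat Y_j .
$$

Put $D=J\operatorname{cov}(\widehat Y)$. Limits are taken along a sequence of finite populations with $J\to\infty$, and the cluster sizes may vary arbitrarily along it.

**Condition 1.** *For every $z$ and $a$,*

*(a) $\liminf q_a>0$;*

*(b) $K(z,a):=J^{-2}\sum_{j=1}^J n_j^{-1}\sum_{i=1}^{n_j}Y_{ij}(z,a)^4\to0$.*

**Theorem 1 (Asymptotic Normality).** *Suppose that Assumptions 1 and 2 and Condition 1 hold, and that $D$ has a limit $D^*$, possibly singular. Then*

$$
\sqrt J\,(\widehat Y-\overline Y)\xrightarrow{d}N(0,D^*).
$$

Condition 1 is implied by parts (a) and (d) of JIM's Condition 1, so Theorem 1 contains their Theorem 4. We do not need their parts (b) and (c), or their requirement that the treated fractions within clusters stay away from zero and one.

The idea is as follows. If the clusters drew their mechanisms independently, Lyapunov's theorem would apply to both stages at once. Such a draw has the prescribed counts after about $\sqrt J$ clusters are reassigned. By symmetry, reassigning this small fraction of the clusters has a negligible effect in mean square.

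### 3.2 Variance

Let $S_b$ be the between-cluster covariance matrix, with $2\times2$ blocks $S_{aa'}$, and let $W_a$ be the average second-stage covariance:

$$
S_{aa'}=\frac1{J-1}\sum_{j}\{\overline Y_j(a)-\overline Y(a)\}\{\overline Y_j(a')-\overline Y(a')\}^\top,\qquad
W_a=\frac1J\sum_{j}\operatorname{cov}(\widehat Y_j\mid A_j=a).
$$

Define block diagonal matrices $\Sigma$ and $\widehat D$ by the blocks

$$
\Sigma_a=\frac{S_{aa}+W_a}{q_a},\qquad
\widehat D_a=\frac1{q_a(J_a-1)}\sum_{j:A_j=a}\{\widehat Y_j-\widehat Y(a)\}\{\widehat Y_j-\widehat Y(a)\}^\top .
$$

**Theorem 2 (Moments and Variance Estimation).** *Under Assumptions 1 and 2,*

$$
\mathbb E(\widehat Y)=\overline Y,\qquad D=\Sigma-S_b,\qquad \mathbb E(\widehat D)=\Sigma .
$$

*If Condition 1 also holds, then $\widehat D-\Sigma\to0$ in probability.*

Since $S_b$ is positive semidefinite, $\widehat D$ is conservative, and it is unbiased when $S_b=0$. The three identities are JIM's Theorems 1–3, in which $W_a$ is written out using the usual formula for simple random sampling.

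### 3.3 Hypothesis testing and sample size

To test $C\overline Y=0$ for a fixed $k\times 2m$ matrix $C$ of rank $k$, JIM use

$$
T=J(C\widehat Y)^\top(C\widehat DC^\top)^{-1}(C\widehat Y).
$$

We set $T=0$ if the inverse does not exist. The test rejects when $T>c$, where $c$ is the $1-\alpha$ quantile of $\chi^2_k$. Put $\Omega=C\Sigma C^\top$. For a target power $1-\beta>\max(\alpha,1/2)$, let $z_{1-\beta}$ be the standard normal quantile. Let $s^2$ be the noncentrality parameter at which a noncentral $\chi^2_k$ variable exceeds $c$ with probability $1-\beta$.

**Theorem 3 (Level and Power).** *Suppose that the hypotheses of Theorem 1 hold and that the smallest eigenvalue of $\Omega$ is bounded away from zero. Write $x=C\overline Y$, which may depend on $J$.*

*(a) If $x=0$, then $\limsup\Pr(T\ge t)\le\Pr(\chi^2_k\ge t)$ for every $t$.*

*(b) If $x\ne0$ and, along the sequence,*

$$
J\ \ge\ \frac{(\sqrt c+z_{1-\beta})^2}{x^\top\Omega^{-1}x},\tag{1}
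$$

*then $\liminf\Pr(T>c)\ge1-\beta$.*

*(c) If $CS_bC^\top\to0$, then (b) also holds with $s^2$ as the numerator of (1).*

Part (a) is JIM's Theorem 5. They do not state the eigenvalue condition, but their proof inverts the limit of $C\widehat DC^\top$. Section S2 shows that the condition cannot simply be dropped.

JIM's Theorem 6 uses the numerator $s^2$ without the restriction in (c). We do not prove that statement, because as an asymptotic power guarantee it is false. Section S2 gives an example with nominal power $0.80$ and limiting power about $0.74$. Branson, Li, and Ding (2022) make the related observation, for a scalar effect, that ignoring effect heterogeneity can overstate or understate power.

## 4 Concluding Remarks

Joint asymptotic normality in two-stage experiments follows from the central limit theorem for independent summands and one coupling. The argument uses the second stage only through independence across clusters, unbiasedness, and a fourth-moment bound. It therefore applies to any within-cluster design and estimator with these properties. It does not cover interference between clusters, and we have not pursued rates of convergence.

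# Supplementary Appendix

Section S1 proves the theorems, and Section S2 gives the two examples mentioned in Section 3.3. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

## S1 Proofs of the Theorems

We draw the second stage in advance. Independently for each $(j,a)$, and independently of the first stage, randomize the units of cluster $j$ as mechanism $a$ prescribes. Let $V_j(a)=(V_j(1,a),V_j(0,a))^\top$ be the resulting treated and control means. Setting $\widehat Y_j=V_j(A_j)$ reproduces the design.

The vectors $X_j(a)=V_j(a)-\overline Y(a)$ are independent across $j$. The mean of a simple random sample is unbiased, so $\mathbb E V_j(a)=\overline Y_j(a)$. Hence

$$
\sum_j\mathbb E X_j(a)=0,\qquad 
\widehat Y(a)-\overline Y(a)=\frac1{J_a}\sum_j\mathbf 1(A_j=a)X_j(a).\tag{S1}
$$

Jensen's inequality gives $\mathbb E V_j(z,a)^4\le n_j^{-1}\sum_iY_{ij}(z,a)^4$ and $\overline Y(z,a)^4\le JK(z,a)$. Using $(u^2+v^2)^2\le2(u^4+v^4)$ and $(u-v)^4\le8(u^4+v^4)$, we obtain under Condition 1(b)

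$$
L_a:=\frac1{J^2}\sum_j\mathbb E\|X_j(a)\|^4\ \le\ 32\{K(1,a)+K(0,a)\}\ \to\ 0.\tag{S2}
$$

### S1.1 Proof of Theorem 1

#### Lemmas

The first lemma is the textbook central limit theorem, and the second is a routine moment calculation.

**Lemma S1 (Lyapunov).** *For each $J$, let $\xi_1,\ldots,\xi_J$ be independent random vectors of a fixed dimension. If $\sum_j\mathbb E\xi_j=0$, $\operatorname{cov}(\sum_j\xi_j)\to D^*$, and $\sum_j\mathbb E\|\xi_j\|^4\to0$, then $\sum_j\xi_j\xrightarrow{d}N(0,D^*)$.*

This is Theorem 27.3 of Billingsley (1995) combined with the Cramér–Wold device. Centering the summands multiplies their fourth moments by at most 16, and Chebyshev's inequality covers directions with zero limiting variance.

**Lemma S2.** *Let $U_1,\ldots,U_J$ be independent square-integrable vectors with $\sum_j\mathbb EU_j=0$. Let $(w_1,\ldots,w_J)$ be bounded, exchangeable, and independent of them. Then*

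$$
\mathbb E\Big\|\sum_jw_jU_j\Big\|^2\le2\,\mathbb E(w_1^2)\sum_j\mathbb E\|U_j\|^2 .
$$

*Proof.* Because $\sum_{j\ne l}(\mathbb EU_j)^\top\mathbb EU_l=-\sum_j\|\mathbb EU_j\|^2$, the left side equals

$$
\mathbb E(w_1^2)\sum_j\mathbb E\|U_j\|^2-\mathbb E(w_1w_2)\sum_j\|\mathbb EU_j\|^2 .
$$

Now use $|\mathbb E(w_1w_2)|\le\mathbb E(w_1^2)$ and $\|\mathbb EU_j\|^2\le\mathbb E\|U_j\|^2$. $\square$

#### Proof of the theorem

First, we construct $\mathbf A$ from an independent assignment, using randomness independent of the $X_j(a)$. Draw $B_1,\ldots,B_J$ independently with $\Pr(B_j=a)=q_a$, and let $N_a=\#\{j:B_j=a\}$. From each mechanism with $N_a>J_a$, remove $N_a-J_a$ clusters uniformly at random. Distribute the removed clusters uniformly at random among the vacancies of the mechanisms with $N_a<J_a$. The numbers match because $\sum_aN_a=\sum_aJ_a$. Call the result $\mathbf A$.

The construction treats the clusters symmetrically, so the pairs $(A_j,B_j)$ are exchangeable. In particular, $\mathbf A$ is exchangeable and has the prescribed counts, so it is uniform as Assumption 1 requires.

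Fix $a$ and put $w_j=\mathbf 1(A_j=a)-\mathbf 1(B_j=a)$. Mechanism $a$ either only loses clusters or only gains them, so $\sum_jw_j^2=|N_a-J_a|$. Since $N_a$ is binomial with mean $J_a$ and variance at most $J/4$,

$$
\mathbb E(w_1^2)=\frac{\mathbb E|N_a-J_a|}{J}\le\frac1{2\sqrt J}.\tag{S3}
$$

Second, we compare the two assignments. For $\mathbf b\in\{1,\ldots,m\}^J$, let $G(\mathbf b)\in\mathbb R^{2m}$ have blocks

$$
G_a(\mathbf b)=\frac1{q_a\sqrt J}\sum_j\mathbf 1(b_j=a)X_j(a).
$$

By (S1), $G(\mathbf A)=\sqrt J(\widehat Y-\overline Y)$. Lemma S2, (S3), and the Cauchy–Schwarz inequality give

$$
\mathbb E\|G_a(\mathbf A)-G_a(\mathbf B)\|^2\ \le\ \frac1{q_a^2J^{3/2}}\sum_j\mathbb E\|X_j(a)\|^2\ \le\ \frac{\sqrt{L_a}}{q_a^2}\ \to\ 0.\tag{S4}
$$

Finally, $G(\mathbf B)=\sum_j\xi_j$, where $\xi_j$ equals $X_j(B_j)/(q_{B_j}\sqrt J)$ in block $B_j$ and zero elsewhere. The $\xi_j$ are independent, their means sum to zero by (S1), and

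$$
\sum_j\mathbb E\|\xi_j\|^4=\sum_a q_a^{-3}L_a\to0 .
$$

For each fixed $\eta$, (S4) and the triangle inequality in $L^2$ show that the standard deviations of $\eta^\top G(\mathbf B)$ and $\eta^\top G(\mathbf A)$ differ by $o(1)$. Since $\operatorname{cov}\{G(\mathbf A)\}=D$, it follows that $\operatorname{cov}\{G(\mathbf B)\}\to D^*$. Lemma S1 gives $G(\mathbf B)\xrightarrow{d}N(0,D^*)$, and by (S4), $G(\mathbf A)$ has the same limit. $\square$

### S1.2 Proof of Theorem 2

Taking expectations in (S1) gives $\mathbb E(\widehat Y)=\overline Y$. Write $\overline X_a=\widehat Y(a)-\overline Y(a)$ and

$$
\widehat M_a=\frac1{J_a}\sum_j\mathbf 1(A_j=a)X_j(a)X_j(a)^\top,\qquad 
M_a=\mathbb E\widehat M_a=W_a+\frac{J-1}{J}S_{aa}.
$$

Let $\delta_{aa'}=\mathbf 1(a=a')$. For $j\ne l$, the event $\{A_j=a,\,A_l=a'\}$ has probability $J_a(J_{a'}-\delta_{aa'})/\{J(J-1)\}$. By (S1), $\sum_{j\ne l}\mathbb EX_j(a)\,\mathbb EX_l(a')^\top=-(J-1)S_{aa'}$. Separating the terms with $j=l$ from the rest, we find that block $(a,a')$ of $D$ is

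$$
J\,\mathbb E(\overline X_a\overline X_{a'}^\top)
=\delta_{aa'}\frac{M_a}{q_a}-\Big(1-\frac{\delta_{aa'}}{J_a}\Big)S_{aa'}
=\delta_{aa'}\Sigma_a-S_{aa'} .
$$

Next,

$$
\widehat D_a=\frac{J}{J_a-1}\big(\widehat M_a-\overline X_a\overline X_a^\top\big).\tag{S5}
$$

The term in parentheses has mean $M_a-(\Sigma_a-S_{aa})/J=(1-1/J_a)(S_{aa}+W_a)$. Thus $\mathbb E\widehat D_a=\Sigma_a$.

For consistency, apply Lemma S2 with $w_j=\mathbf 1(A_j=a)$, first to $U_j=X_j(a)X_j(a)^\top-M_a$ and then to $U_j=X_j(a)$. In the first case, $\sum_j\mathbb E\|U_j\|^2=J^2L_a-J\|M_a\|^2\le J^2L_a$. We obtain

$$
\mathbb E\|\widehat M_a-M_a\|^2\le\frac{2L_a}{q_a},\qquad 
\mathbb E\|\overline X_a\|^2\le\frac2{q_a}\sqrt{\frac{L_a}{J}} .
$$

Both bounds tend to zero and $J/(J_a-1)$ is bounded, so (S5) gives $\mathbb E\|\widehat D_a-\mathbb E\widehat D_a\|\to0$. $\square$

### S1.3 Proof of Theorem 3

Put $R=\sqrt J\,\Omega^{-1/2}C(\widehat Y-\overline Y)$ and $h=\sqrt J\,\Omega^{-1/2}x$. The matrices $\Omega^{-1/2}$ are bounded, so Theorem 2 gives $\Omega^{-1/2}C\widehat DC^\top\Omega^{-1/2}\to I_k$ in probability. Therefore

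$$
T=\{1+o_p(1)\}\,\|R+h\|^2 .
$$

It suffices to show that every subsequence has a further subsequence on which the claim holds. We may thus assume that $\Omega^{-1/2}$ converges. Theorems 1 and 2 then give $R\xrightarrow{d}N(0,\Lambda)$, where

$$
\Lambda=\lim\big(I_k-\Omega^{-1/2}CS_bC^\top\Omega^{-1/2}\big)
$$

has eigenvalues $\lambda_1,\ldots,\lambda_k\in[0,1]$. Let $\zeta_1,\zeta_2,\ldots$ be independent standard normal variables.

For (a), we have $h=0$ and $T\xrightarrow{d}\sum_{l\le k}\lambda_l\zeta_l^2\le\sum_{l\le k}\zeta_l^2$. The portmanteau theorem for the closed set $[t,\infty)$ gives the claim.

For (b), we may also assume that $u=h/\|h\|$ converges, so that $u^\top R\xrightarrow{d}\sigma\zeta_1$ for some $\sigma\in[0,1]$. By (1),

$$
\|R+h\|\ \ge\ u^\top R+\|h\|\ \ge\ u^\top R+\sqrt c+z_{1-\beta}.
$$

Slutsky's theorem and the portmanteau theorem give $\liminf\Pr(T>c)\ge\Pr(\sigma\zeta_1>-z_{1-\beta})$. This is at least $1-\beta$, because $z_{1-\beta}>0$ and $\sigma\le1$.

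For (c), we have $\Lambda=I_k$ and $\|h\|^2\ge s^2$. We may assume that either $\|h\|\to\infty$ or $h$ converges. In the first case the power tends to one. In the second, $T$ has a noncentral $\chi^2_k$ limit with noncentrality at least $s^2$, which exceeds $c$ with probability at least $1-\beta$. $\square$

## S2 Two Counterexamples

In both examples, $m=2$, $J$ is even, $J_1=J_2=J/2$, $n_j=3$, $n_{j1}(a)=a$, and $Y_{ij}(0,a)=0$. Both satisfy all of JIM's Condition 1, and $D$ converges.

**The eigenvalue condition.** Let $Y_{ij}(1,1)=j/J^2$ for $j<J$, let $Y_{iJ}(1,1)=-(J-1)/(2J)$, and let $Y_{ij}(1,2)=0$. We test the direct effect under mechanism 1, which is zero. With probability $1/2$, cluster $J$ receives mechanism 2. The treated means under mechanism 1 then have average at least $1/(4J)$ and sample variance in $(0,J^{-2}]$, so $T\ge J_1/16$. The true null hypothesis is therefore rejected with probability at least $1/2$ for all large $J$.

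**The numerator $s^2$.** We test both direct effects, so $k=2$. Put $\mu=s/\sqrt{J-1}$ and

$$
Y_{ij}(1,1)=(-1)^j+\mu,\qquad Y_{ij}(1,2)=(-1)^j-\mu .
$$

Then $x=(\mu,-\mu)^\top$ and $\Omega=\{2J/(J-1)\}I_2$. Hence $J=s^2/(x^\top\Omega^{-1}x)$, and JIM's formula is met exactly.

Let $\bar u$ be the average of $(-1)^j$ over the clusters under mechanism 1. The average under mechanism 2 is $-\bar u$, so $C\widehat Y=(\bar u+\mu)(1,-1)^\top$. Theorems 1 and 2 give $\sqrt J\,\bar u\xrightarrow{d}\zeta_1$ and $T\xrightarrow{d}(\zeta_1+s)^2$. The limiting power is

$$
\Pr\{(\zeta_1+s)^2>c\}\ <\ \Pr\{(\zeta_1+s)^2+\zeta_2^2>c\}\ =\ 1-\beta .
$$

For $\alpha=0.05$ and $\beta=0.2$, we have $c\approx5.99$ and $s^2\approx9.63$, and the limiting power is about $0.74$. Formula (1) replaces $9.63$ by about $10.82$.
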